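# A Short Proof for Online Second Price Auction with Semi-bandit Feedback Under the Non-Stationary Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the repeated second price auction with changing value distributions. A seller sets a reserve price in each of $T$ rounds, sees only the bids that reach it, and competes with the best reserve price of each round. The main theorem of Zhao and Chen (2019) gives regret $\tilde O(\min\{\sqrt{\mathcal S T},\bar{\mathcal V}^{1/3}T^{2/3}\})$ without knowledge of the number of switchings $\mathcal S$ or the total variation $\bar{\mathcal V}$. We give a short proof of this guarantee, with explicit constants. One argument covers both rates, and the only result it quotes is Hoeffding's inequality. The proof uses a three-step algorithm in place of their algorithm Elim-NS. We also show that a change of algorithm is needed: with the constants prescribed by its analysis, Elim-NS has regret $\Omega(T^{7/10})$ on an auction with $\mathcal S=T^{1/5}$ and $\bar{\mathcal V}=\Theta(1)$.

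## 1 Introduction

Advertising platforms sell the same kind of item many times a day, often by a second price auction with a reserve price. The reserve price determines both what the seller earns and what she learns. Bidders whose values fall below it stay away. So after each auction she can work out the revenue of every higher reserve price, but not of a lower one.

This is a multi-armed bandit problem in which playing an arm also reveals all higher arms. In a fixed market, it suffices to play the lowest arm that the data have not ruled out [13]. In a changing market, a discarded low price may become the best one unnoticed. The seller must return to such prices, without knowing how often the market changes.

Zhao and Chen [12] formulated this problem and stated the regret bound $\tilde O(\min\{\sqrt{\mathcal S T},\bar{\mathcal V}^{1/3}T^{2/3}\})$ for a parameter-free algorithm, Elim-NS. Their proof splits the regret into four cases, treats the hardest by a two-dimensional backward induction, and then repeats the analysis for the variation bound.

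In this paper, we prove the same guarantee in the same model by a much shorter argument. Our algorithm plays the lowest arm that is not ruled out by a random window of recent rounds (Section 3). The hard part of such proofs is to bound the regret accumulated before a change is noticed. We reduce it to one fact: if $U_t$ are independent and uniform on $(0,1)$, and $x_t\ge0$ are fixed numbers, then

$$\Pr\{U_t\ge x_t\text{ for all }t\}=\prod_t(1-x_t)_+\le e^{-\sum_t x_t}.\tag{1}$$

Section 4 contains the complete proof.

Our proof does not apply to Elim-NS itself, and no proof can, because the bound is false for that algorithm (Section 5). The counterexample is independent of the rest of the paper. It does not affect the lower bounds in [12], which show that both rates are optimal up to logarithmic factors.

### 1.1 Related Work

**Multi-armed bandit:** See [3] for background. One-sided feedback was introduced in [4] for adversarial rewards. The rule of playing the lowest surviving arm comes from the stationary stochastic algorithm of [13]. Non-stationary bandits with graph feedback are studied in [8].

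**Non-stationary MAB:** Auer, Gajane and Ortner [2] obtained the optimal switching rate without knowing $\mathcal S$, by replaying discarded arms at random times. Chen, Lee, Luo and Wei [6] also obtained the variation rate, and we borrow their idea of cutting time into nearly stationary intervals. Wei and Luo [10] give a general reduction for optimistic base algorithms. It is a natural alternative route to the theorem, but a proof along that route includes their analysis of a multi-scale scheduler with two restart tests.

The closest works are those of Suk and Kpotufe [9] and of Abbasi-Yadkori, György and Lazić [1]. They treat ordinary bandit feedback, so their bounds carry a factor $\sqrt K$ for $K$ arms. From them we take elimination by reward differences over intervals, restarting when every arm has been eliminated, and comparison with the last surviving arm. Our replay probabilities are essentially those of [9], and our algorithm can be viewed as a non-recursive, one-sided version of their META. Choosing a scale with a single uniform variable also appears in Zhang's work on adversarial switching regret [11].

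Our contribution is the analysis. The proof in [9] cuts time into "bad segments" and shows that a well-timed replay is likely to hit one of them. We instead prove one inequality for each round and apply (1).

**Online auction:** Learning a reserve price against a fixed benchmark is studied in [4, 5, 13]. The non-stationary model, and the discretization that we use in Section 4.3, are those of [12].

## 2 Preliminary and Model

In this section, we recall the two problems of [12]. In both, the distributions are fixed before play and the draws in different rounds are independent. Intervals are intervals of integers, $x_+=\max\{x,0\}$, and $T\ge2$.

**Definition 1 (Non-stationary Online Second Price Auction).** In round $t\in[T]$, the seller announces a reserve price $r^{(t)}\in[0,1]$. A value vector $\boldsymbol v\in[0,1]^n$ is drawn from an unknown joint distribution $\mathcal D_t$, and the seller sees the values that are at least $r^{(t)}$. Reserve price $r$ earns

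$$\mathrm{pay}(r,\boldsymbol v)=\max\{r,v_{(2)}\}\cdot\mathbb I\{v_{(1)}\ge r\},$$

where $v_{(1)}\ge v_{(2)}$ are the two largest values ($v_{(2)}=0$ if $n=1$). With $\mathcal R(r,\mathcal D)=\mathbb E_{\boldsymbol v\sim\mathcal D}[\mathrm{pay}(r,\boldsymbol v)]$, the regret is

$$\mathrm{Reg}^{SP}=\mathbb E\sum_{t=1}^T\Big(\sup_r\mathcal R(r,\mathcal D_t)-\mathcal R(r^{(t)},\mathcal D_t)\Big).$$

Change is measured by $\mathcal S=1+\sum_{t=2}^T\mathbb I\{\mathcal D_t\ne\mathcal D_{t-1}\}$ and $\bar{\mathcal V}=\sum_{t=2}^T\|\mathcal D_t-\mathcal D_{t-1}\|_{\mathrm{TV}}$.

**Definition 2 (Non-stationary One-sided Full Information Bandit).** There are $K\ge2$ arms. In round $t$, a reward vector $X^{(t)}\in[0,1]^K$ is drawn from an unknown joint distribution $\nu_t$. The player picks an arm $A_t$ and then observes $X^{(t)}_a$ for all $a\ge A_t$. With $\mu_{a,t}=\mathbb E[X^{(t)}_a]$ and $\mu^*_t=\max_a\mu_{a,t}$, the regret is

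$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_{A_t,t}).$$

Here change is measured by $\mathcal S=1+\sum_{t=2}^T\mathbb I\{\nu_t\ne\nu_{t-1}\}$ and $\mathcal V=\sum_{t=2}^T\max_a|\mu_{a,t}-\mu_{a,t-1}|$.

We use Hoeffding's inequality [7] in the following form. A sum of $k$ independent variables, each with values in an interval of length $B$, exceeds its mean by $B\sqrt{k\theta/2}$ or more with probability at most $e^{-\theta}$.

## 3 Algorithm

In this section, we present the algorithm Elim-RW (elimination with a random window) and state its regret bounds. Throughout,

$$L=3\ln(KT)\ge4,\qquad c=3\sqrt L,\qquad D_I(b,a)=\sum_{u\in I}\big(X_b^{(u)}-X_a^{(u)}\big).$$

**Definition 3 (Losing and surviving).** Arm $a$ *loses on* an interval $I$ if there is an arm $b$ such that $a$ and $b$ are observed in every round of $I$ and $D_I(b,a)>c\sqrt{|I|}$. Arm $a$ *survives* $I$ if it loses on no subinterval of $I$. In particular, every arm survives the empty interval.

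> **Algorithm 1: Elim-RW**
>
> **Input:** horizon $T$, number of arms $K$.
>
> Set $\tau\leftarrow1$. For $t=1,\dots,T$:
>
> **Step 1. Choose a window.** Draw a fresh uniform $U_t\in(0,1)$. Give round $t$ the *lifetime*
> $$\lambda_t=\left\lfloor\frac1{U_t^2\,(t-\tau)}\right\rfloor\qquad(\lambda_t=\infty\text{ if }t=\tau).$$
> Call round $s$ *alive at* $t$ if $s\le t<s+\lambda_s$. Let $s_t$ be the latest round alive at $t$.
>
> **Step 2. Play.** Let $A_t$ be the lowest arm that survives $[s_t,t)$.
>
> **Step 3. Restart.** If no arm survives $[\tau,t]$, set $\tau\leftarrow t+1$.

The restarts divide $[T]$ into *epochs*, and $\tau$ is the first round of the current epoch. Since $\tau$ is alive, $s_t\ge\tau$. Step 3 ensures that some arm survives $[\tau,t)$, so Step 2 is always possible.

For an example, let arm 1 always pay $0$ and arm 2 always pay $1/2$. Arm 1 loses after about $4c^2$ rounds. From then on it is played only when the window is too short to contain such a loss. Now let arm 1 start to pay $1$. Once some round draws a lifetime above $4c^2$, arm 1 is played long enough for arm 2 to lose. Both arms have then lost in this epoch, and the algorithm restarts.

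**Theorem 1 (Switching Regret).** *Elim-RW satisfies $\mathrm{Reg}\le64L^{3/2}\sqrt{\mathcal ST}$.*

**Theorem 2 (Dynamic Regret).** *Elim-RW satisfies $\mathrm{Reg}\le64L^{3/2}\big(\sqrt T+2\mathcal V^{1/3}T^{2/3}\big)$.*

**Theorem 3 (Regret for Online Second Price Auction).** *Run Elim-RW with $K=\lceil\sqrt T\rceil$ arms, where arm $k$ is the reserve price $r_k=(k-1)/K$. Then*

$$\mathrm{Reg}^{SP}\le\sqrt T+64L^{3/2}\min\Big\{\sqrt{\mathcal ST},\ \sqrt T+2\bar{\mathcal V}^{1/3}T^{2/3}\Big\}.$$

The last bound is $O(\log^{3/2}T\cdot\min\{\sqrt{\mathcal ST},\bar{\mathcal V}^{1/3}T^{2/3}\})$ whenever $\bar{\mathcal V}=\Omega(T^{-1/2})$. This includes the range $\bar{\mathcal V}=\Omega(1)$ assumed in [12].

## 4 Proof for the Regret Analysis

In this section, we derive all three theorems from one proposition. Call an interval $J$ *calm* if $|\mu_{a,t}-\mu_{a,u}|\le1/\sqrt{|J|}$ for all arms $a$ and all $t,u\in J$.

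**Proposition 1.** *If $[T]$ can be partitioned into $\Gamma$ calm intervals, then Elim-RW satisfies $\mathrm{Reg}\le64L^{3/2}\sqrt{\Gamma T}$.*

### 4.1 Proof of Proposition 1

Fix such a partition and call its intervals *pieces*. The *cells* of an interval $E$ are its non-empty intersections with the pieces. Given $E$ and $t\in E$, we write $[p_t,q_t]$ for the cell of $E$ that contains $t$. We repeatedly use $\sum_{i=1}^k i^{-1/2}\le2\sqrt k$.

We define two events, one for the rewards and one for the draws $U_t$. Neither refers to the arms played or to the restarts.

**Definition 4 (Rewards are typical).** $\mathcal N$ is the event that, for every piece $J$, interval $I\subseteq J$, round $t\in J$ and pair of arms $a,b$,

$$\big|D_I(b,a)-|I|(\mu_{b,t}-\mu_{a,t})\big|\le c\sqrt{|I|}.\tag{2}$$

**Definition 5 (Draws are typical).** For an arm $w$, an interval $E\subseteq[T]$ and $t\in E$, define the non-random number

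$$x_t(w,E)=\frac1{\sqrt{|E|}}\left(\frac{\mu_t^*-\mu_{w,t}}{3c}-\frac1{\sqrt{q_t+1-t}}\right)_+ .$$

$\mathcal U$ is the event that every pair $(w,E)$ with $U_t\ge x_t(w,E)$ for all $t\in E$ satisfies $\sum_{t\in E}x_t(w,E)\le L$.

**Lemma 1.** $\Pr\{\mathcal N\wedge\mathcal U\}\ge1-1/T$.

*Proof.* Apply Hoeffding's inequality to each interval and each ordered pair of arms. Except with probability $K^2T^2e^{-L}=1/(KT)$, every $D_I(b,a)$ is within $\sqrt{2L|I|}$ of its mean. For $I\subseteq J$ and $t\in J$, this mean is within $2|I|/\sqrt{|J|}\le2\sqrt{|I|}$ of $|I|(\mu_{b,t}-\mu_{a,t})$. Since $\sqrt{2L}+2\le c$, we get (2).

By (1), a fixed pair $(w,E)$ violates $\mathcal U$ with probability at most $e^{-L}$. There are at most $KT^2$ pairs, so $\mathcal U$ also fails with probability at most $1/(KT)$. ∎

The next lemma is the only place where we use one-sided feedback.

**Lemma 2 (Observation).** *If $s$ is alive at $t$ and arm $a$ survives $[s,t)$, then $a$ is observed in every round of $[s,t]$.*

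*Proof.* Let $u\in[s,t]$. Then $s$ is alive at $u$, so $s_u\ge s$. Hence $a$ survives $[s_u,u)$, and $A_u\le a$. ∎

**Lemma 3 (Comparison).** *Assume $\mathcal N$. Let $I$ be a possibly empty interval inside the piece that contains round $t$.*

*(a) A best arm of round $t$ survives $I$.*

*(b) If $a$ survives $I$, and $a$ and $b$ are observed throughout $I$, then $\mu_{b,t}-\mu_{a,t}\le3c/\sqrt{|I|+1}$.*

*Proof.* (a) If $a$ is best at $t$, then (2) gives $D_{I'}(b,a)\le c\sqrt{|I'|}$ for all $b$ and all subintervals $I'$ of $I$.

(b) For empty $I$ the claim holds because $3c\ge1$. Otherwise $D_I(b,a)\le c\sqrt{|I|}$, so (2) gives $\mu_{b,t}-\mu_{a,t}\le2c/\sqrt{|I|}\le3c/\sqrt{|I|+1}$. ∎

We now apply Lemma 3(b) twice in each round, once looking backward and once looking forward.

**Lemma 4 (Regret in an epoch).** *Assume $\mathcal N\wedge\mathcal U$. For every epoch $E$, with $C$ ranging over its cells,*

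$$\frac1{3c}\sum_{t\in E}(\mu_t^*-\mu_{A_t,t})\le L\sqrt{|E|}+4\sum_C\sqrt{|C|}+\sum_{t\in E}\frac1{\sqrt{t+1-s_t}}.$$

*Proof.* Write $E=[\tau,e]$, and let $w$ be an arm that survives $[\tau,e)$. Since $\tau$ is alive at $e$, Lemma 2 shows that $w$ is observed throughout $E$. Fix $t\in E$.

*Looking backward.* Let $I=[\max\{s_t,p_t\},t)$. Arm $A_t$ survives $[s_t,t)$. So it survives $I$, and by Lemma 2 it is observed throughout $I$. Lemma 3(b) gives

$$\frac{\mu_{w,t}-\mu_{A_t,t}}{3c}\le\frac1{\sqrt{t+1-s_t}}+\frac1{\sqrt{t+1-p_t}}.\tag{3}$$

*Looking forward.* Let $I=[t,\min\{t+\lambda_t,q_t\})$. Round $t$ is alive throughout $I$. A best arm of round $t$ survives $I$ by Lemma 3(a), so by Lemma 2 it is observed throughout $I$. Arm $w$ survives $I$ because $I\subseteq[\tau,e)$. Lemma 3(b) and $\lambda_t+1\ge1/(U_t^2|E|)$ give

$$\frac{\mu_t^*-\mu_{w,t}}{3c}\le U_t\sqrt{|E|}+\frac1{\sqrt{q_t+1-t}}.$$

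This says that $U_t\ge x_t(w,E)$, and it holds for every $t\in E$. The event $\mathcal U$ covers all pairs $(w,E)$ at once, so $\sum_{t\in E}x_t(w,E)\le L$. Therefore

$$\sum_{t\in E}\frac{\mu_t^*-\mu_{w,t}}{3c}\le L\sqrt{|E|}+\sum_{t\in E}\frac1{\sqrt{q_t+1-t}}.\tag{4}$$

Sum (3) over $t\in E$ and add (4). On a cell $C$, the terms with $p_t$ and the terms with $q_t$ each sum to at most $2\sqrt{|C|}$. ∎

**Lemma 5 (Cost of short windows).** *With $E$ ranging over the epochs,*

$$\mathbb E\sum_{t=1}^T\frac1{\sqrt{t+1-s_t}}\le2L\cdot\mathbb E\sum_E\sqrt{|E|}.$$

*Proof.* Charge the $t$-th term to round $s_t$. The first round $\tau$ of an epoch $E$ is charged at most $2\sqrt{|E|}$. Any other round $s$ is charged at most $\sum_{k=1}^Tk^{-1/2}\,\mathbb I\{\lambda_s\ge k\}$.

The history before round $s$ determines the start $\tau$ of its epoch. Given that history, if $s>\tau$ then $\lambda_s\ge k$ has probability $1/\sqrt{k(s-\tau)}$. The conditional expected charge is thus at most $(1+\ln T)/\sqrt{s-\tau}$. These bounds sum to at most $2(1+\ln T)\sqrt{|E|}$ over an epoch $E$. Take expectations and use $4+2\ln T\le2L$. ∎

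*Proof of Proposition 1.* Assume $\mathcal N$. By Lemma 3(a), an epoch that ends in a restart cannot lie inside one piece. Hence each piece meets at most two epochs, and the epochs have at most $2\Gamma$ cells in total. By the Cauchy–Schwarz inequality,

$$\sum_E\sqrt{|E|}\le\sum_C\sqrt{|C|}\le Q:=\sqrt{2\Gamma T}.$$

The event $\mathcal N\wedge\mathcal U$ fails with probability at most $1/T$, and both the realized regret and $\sum_E\sqrt{|E|}$ are always at most $T$. Since $L\ge4$ and $Q\ge2$, Lemmas 4 and 5 give

$$\mathrm{Reg}\le1+3c\big((L+4)Q+2L(Q+1)\big)\le1+15cLQ\le64L^{3/2}\sqrt{\Gamma T}.\qquad∎$$

### 4.2 Proof of Theorems 1 and 2

An interval without a switching is calm. So we may take $\Gamma=\mathcal S$, which proves Theorem 1.

For Theorem 2, take $\Gamma=1$ if $\mathcal V=0$. Otherwise let $m=\lceil(T/\mathcal V)^{2/3}\rceil$, which is at most $2(T/\mathcal V)^{2/3}$ because $\mathcal V\le T$. Let $\mathcal V_t=\sum_{u=2}^t\max_a|\mu_{a,u}-\mu_{a,u-1}|$. Start a new piece at each round $t$ where $\lfloor(t-1)/m\rfloor$ or $\lfloor\sqrt m\,\mathcal V_t\rfloor$ increases.

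Each piece has at most $m$ rounds and variation below $1/\sqrt m$, so it is calm. The number of pieces is

$$\Gamma\le1+T/m+\mathcal V\sqrt m\le1+3\mathcal V^{2/3}T^{1/3}.$$

Hence $\sqrt{\Gamma T}\le\sqrt T+2\mathcal V^{1/3}T^{2/3}$. ∎

### 4.3 Proof of Theorem 3

Put $X_k^{(t)}=\mathrm{pay}(r_k,\boldsymbol v^{(t)})$, where $\boldsymbol v^{(t)}$ is the value vector of round $t$. This reward depends only on the values that are at least $r_k$. So the seller can compute it for every $k\ge A_t$, and we have an instance of Definition 2. It has at most $\mathcal S$ switchings, and $\mathcal V\le\bar{\mathcal V}$ because payments lie in $[0,1]$.

Lowering the reserve price by $\delta$ never cancels a sale, and it reduces the payment by at most $\delta$. Rounding down to the grid therefore costs at most $T/K\le\sqrt T$ in total. Theorems 1 and 2 bound the remaining regret. ∎

## 5 Lower Bound for Elim-NS in Non-stationary Environment

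In this section, we explain why we changed the algorithm. Elim-NS has two parameters, and the analysis in [12] asks for $C_1\ge8192$ and $C_2\ge128$ to obtain both rates.

**Theorem 4.** *Fix $C_1\ge8192$ and $C_2\ge128$. For infinitely many $T$, there is an auction with $\mathcal S=T^{1/5}$ and $1/8\le\bar{\mathcal V}\le1$ on which Elim-NS, run on the price grid of [12], has regret $\Omega(T^{7/10})$.*

On this instance the two stated rates are $\tilde O(T^{3/5})$ and $\tilde O(T^{2/3})$, so both fail.

The construction moves a bump of height $2\varepsilon$ along a revenue curve that falls in steps of $\varepsilon$. Elim-NS follows the bump, one elimination after another, until its price is worse than the best one by a constant. No mean ever moves by more than $2\varepsilon$, so only rare and long exploration phases can trigger a restart. Appendix A gives the proof.

The step that fails in [12] is the inequality $\mu_t^*-\mu_{A_t,t}\le2\varepsilon_j+g^j$ in the proof of their Lemma 3. It is justified for the arm whose stored gap is $g^j$, but it is applied to all higher arms as well.

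## 6 Conclusion and Further Work

We proved the parameter-free switching and variation bounds for the non-stationary second price auction by a single argument. In each round, looking backward compares the played arm with the last survivor of the epoch. Looking forward compares that survivor with the best arm, and (1) bounds the sum of these forward gaps.

Two questions remain. First, we do not know how much of the factor $\log^{3/2}T$ is necessary. Second, Lemma 2 relies on the ordering of the arms, and it would be interesting to find an equally short argument for other feedback graphs.

## A Proof of Theorem 4

We first recall how Elim-NS behaves in its first epoch. Its arms are the multiples of $1/\lceil\sqrt T\rceil$ up to $1$. Let $\Lambda=\ln(KT^3)$, and let $\hat\mu_a(I)$ be the average reward of arm $a$ over $I$.

- **Elimination.** A pointer $a_{\min}$ starts at the lowest arm. After round $t$, the algorithm looks for an interval $I=[\sigma,t]$ on which $g=\max_{b>a_{\min}}\hat\mu_b(I)-\hat\mu_{a_{\min}}(I)$ exceeds $\sqrt{C_1\Lambda/|I|}$. If it finds one, it stores a *record* for arm $a_{\min}$, consisting of $g$ and the averages $u_a=\hat\mu_a(I)$ for $a\ge a_{\min}$. It then advances the pointer and looks again.
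- **Exploration.** In each round, for each $d=2^{-i}$ such that some record has $g\le8d$, a *phase* of scale $d$ and length $\lceil C_2\Lambda/d^2\rceil$ starts with probability $d\sqrt{2/T}$. Outside phases, the algorithm plays $a_{\min}$. Inside, it plays the lowest arm whose record has $g\le8d$, for the largest active scale $d$.
- **Restart.** The epoch ends only when a phase $I$ of scale $d$ finishes and some record with $g\le8d$ has an entry with $|\hat\mu_a(I)-u_a|>d/4$.

**Part 1: The instance.** Let $T=z^{10}$ for a large even integer $z$. Put $m=z^2=T^{1/5}$ and $\varepsilon=1/(8m)$. The prices $y_j=\frac12+\frac j{2m}$, $0\le j\le m$, lie on the grid. There is one bidder; further bidders with value $0$ would change nothing. For $1\le k\le m$, define a distribution $\mathcal D^k$ on $\{y_0,\dots,y_m\}$ by

$$y_j\Pr\{v\ge y_j\}=\rho_j^k:=\tfrac12-j\varepsilon+2\varepsilon\,\mathbb I\{j=k\}.$$

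This is a valid distribution. The tail probability is $1$ at $j=0$, and it decreases in $j$ because $\rho_j^k/\rho_{j-1}^k\le1+\frac83\varepsilon$ while $y_j/y_{j-1}\ge1+4\varepsilon$.

A price $r\le y_0$ has revenue $r$, and a price $r\in(y_{j-1},y_j]$ has revenue $(r/y_j)\rho_j^k$. So the revenue of any fixed price varies by at most $2\varepsilon$ over all $k$.

Let $h=\lceil4C_1\Lambda/\varepsilon^2\rceil$. *Stage* $k$ consists of the rounds in $((k-1)h,kh]$ and uses $\mathcal D^k$. After stage $m$, the distribution remains $\mathcal D^m$. Put $N=\lfloor m\sqrt T/24\rfloor=\Theta(T^{7/10})$. For large $T$, the stages end by round $mh=O(T^{3/5}\log T)\le N/2$, and $\mathcal S=m$.

Each $\mathcal D^k$ arises from one common distribution by moving mass $2\varepsilon/y_k\in[2\varepsilon,4\varepsilon]$ from $y_{k-1}$ to $y_k$. Consecutive distributions are thus at total variation distance between $2\varepsilon$ and $8\varepsilon$, which gives $1/8\le\bar{\mathcal V}\le1$.

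**Part 2: Three events.** Toss all exploration coins of the first epoch in advance, one for each round and scale. Fix $t\in(N/2,N]$ and consider the following events.

1. Every $\hat\mu_a(I)$ is within $\sqrt{\Lambda/(2|I|)}$ of its expectation. By Hoeffding's inequality, this fails with probability at most $2/T$.
2. No coin of scale $d<16\varepsilon$ succeeds in rounds $1,\dots,N$. These scales sum to at most $32\varepsilon$, so this fails with probability at most $32\varepsilon N\sqrt{2/T}<1/4$.
3. No successful coin of scale $d\ge16\varepsilon$ has a phase that would cover $t$. This fails with probability at most
$$\sum_{d\ge16\varepsilon}\lceil C_2\Lambda/d^2\rceil\,d\sqrt{2/T}=O(\Lambda m/\sqrt T)=o(1).$$

For large $T$, all three hold with probability at least $1/2$. Assume that they do.

**Part 3: No restart occurs by round $N$.** By event 2, a restart would have to come from a phase $I$ of scale $d\ge16\varepsilon$ and a record with $g\le8d$. By event 1, the sampling error of $\hat\mu_a(I)$ is at most $d/\sqrt{2C_2}\le d/16$. The record was computed on an interval longer than $C_1\Lambda/g^2$, so the sampling error of $u_a$ is at most $g/\sqrt{2C_1}\le d/16$. The two underlying average means differ by at most $2\varepsilon\le d/8$. Hence $|\hat\mu_a(I)-u_a|\le d/4$, and there is no restart.

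**Part 4: The pointer reaches a bad price.** We show by induction that after stage $k$ the pointer's price exceeds $y_{k-1}$. Consider a price $r\le y_{k-1}$ that the pointer has not passed when stage $k$ begins. Either $k=1$, or $r>y_{k-2}$ by induction. In both cases its revenue in stage $k$ is at most $\rho_{k-1}^k=\rho_k^k-\varepsilon$. By event 1, the average reward of $y_k$ over the stage exceeds that of $r$ by at least

$$\varepsilon-\sqrt{2\Lambda/h}>\varepsilon/2\ge\sqrt{C_1\Lambda/h}.$$

So the elimination loop at the end of the stage cannot stop at $r$, which completes the induction.

By events 2 and 3, round $t$ lies in no phase. Elim-NS therefore plays its pointer, a price above $y_{m-1}$, with revenue at most $\rho_m^m=\frac38+2\varepsilon\le\frac7{16}$. The price $y_0$ earns $\frac12$.

Thus every round $t\in(N/2,N]$ has expected regret at least $\frac12\cdot\frac1{16}$, and $\mathrm{Reg}^{SP}\ge N/64=\Omega(T^{7/10})$. ∎
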